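\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tv}{tv}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathsf{value}}
\newcommand{\rdy}{\mathsf{ready}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Tight Time Bounds for Asynchronous Approximate Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time complexity of approximate consensus in asynchronous
message-passing systems, for algorithms of arbitrary structure. There are $n$
agents, up to $f\ge1$ of them faulty, whose initial values are at most $\Delta$
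apart and whose decisions must be at most $\eps$ apart. Let
$L=\log(\Delta/\eps)\ge2$. For fixed $n$, the classical algorithms take time
$\Theta(L)$, which is known to be optimal for algorithms that operate in rounds.

We show that it is not optimal in general. With $f<n/2$ crashes, when the unit of
time bounds the delay of messages between agents that have not yet crashed, the
optimal worst-case decision time is $\Theta(1+L/\log(Ln/f))$. This holds in every
dimension, with absolute constants. For fixed $n$ and real values, the optimal
time is $(1+o(1))L/\log L$. If messages of faulty agents can be arbitrarily late,
the speedup disappears and the optimal time is $\Theta(1+L/\log(n/f))$. The same
bound holds for real values and $f<n/3$ Byzantine agents.

Our main algorithm averages with weights that drift slowly away from silent
agents. The lower bounds apply a valency argument to a small family of schedules
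and count its members.
\end{abstract}

\section{Introduction}

In the \emph{approximate consensus} problem, each of $n$ agents starts with a
value and must irrevocably decide on a point in the convex hull of these values.
Any two decisions have to be within distance $\eps$. Dolev et
al.~\cite{DLPSW86} showed that the problem is solvable in asynchronous systems
with faulty agents, where exact consensus is not~\cite{FLP85}. What one pays is a
running time that grows with the precision
\[
L=\log(\Delta/\eps)\enspace,
\]
where $\Delta$ bounds the diameter of the initial values and logarithms are to
base~$2$. This paper determines how fast it has to grow. We measure time in the
usual way, with the maximum message delay as the unit.

\medskip\noindent
{\bf Rounds and Time.}
The classical algorithms \emph{operate in rounds}: an agent broadcasts its value,
waits for $n-f$ values of the current round, and combines them. Here $f$ bounds
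the number of faulty agents. A round shrinks the diameter by a factor of about
$n/f$, which gives time $O(1+L/\log(n/f))$ for crashes~\cite{Fek94} and for
Byzantine failures~\cite{DLPSW86}. The algorithms with optimal Byzantine
resilience have a richer structure, but they too gain a constant factor per unit
of time~\cite{AAD04,MW24}. For algorithms that operate in rounds, matching lower
bounds were proved by Fekete~\cite{Fek94} and by F\"ugger, Nowak, and
Schwarz~\cite{FNS17}. For fixed $n$, all these bounds are linear in~$L$.

F\"ugger, Nowak, and Schwarz also found that rounds have a price. In the
\emph{asymptotic} consensus problem, outputs only need to converge. Algorithms
that operate in rounds then converge at best geometrically, whereas their MinRelay
algorithm makes all outputs equal by time $f+1$ despite $f$ crashes. However,
an agent running MinRelay cannot tell when this has happened, so it cannot decide.
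This leaves the question of whether rounds also have a price for agents that must
decide. To our knowledge, neither a worst-case decision time $o(L)$ nor a tight
lower bound for unrestricted algorithms was known. Dolev et al.\ already asked for
lower bounds that do not depend on the form of the algorithm.

\medskip\noindent
{\bf Contribution.}
We answer the question for crashes and for Byzantine failures, and the two answers
differ. Throughout, $1\le f<n/2$ and $L\ge2$. Unless $n$ is said to be fixed, the
constants in our bounds are absolute.

For crashes, the optimal decision time is
\[
\Theta\!\left(1+\frac{L}{\log(Ln/f)}\right)
\]
in every dimension and for every norm (Theorem~\ref{thm:crash}). In particular, a
deterministic algorithm decides in time $(4+o(1))L/\log L$, however large the
system is and whenever the crashes occur. For fixed $n$, rounds thus cost a factor
of order $\log\log(\Delta/\eps)$.

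For fixed $n$ and real values, we also find the leading constant: the optimal
decision time with crashes is $(1+o(1))L/\log L$ (Theorem~\ref{thm:sharp}).
Equivalently, the smallest error achievable by time $T$ is
$\Delta\,T^{-(1+o(1))T}$. The algorithm attaining this constant is not
computationally efficient.

These upper bounds use the fact that an agent's messages obey the delay bound
while it is running, even if it crashes later. This is the case in the time measure
of~\cite{FNS17}. We show that the assumption is necessary. If messages of faulty
agents may be arbitrarily late, which we call \emph{timing failures}, the optimal
decision time is $\Theta(1+L/\log(n/f))$. The same holds for real values and
$f<n/3$ Byzantine agents (Theorem~\ref{thm:byz}). Hence the Byzantine algorithms
of~\cite{DLPSW86,AAD04} together are time-optimal up to a constant factor among
all asynchronous algorithms.

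Finally, the bounds for crashes and timing failures carry over to randomized binary
consensus with error probability $2^{-L}$, given a common random number hidden from
the adversary (Corollary~\ref{cor:rand}).

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & crashes & timing or Byzantine failures\\
\hline
upper bound & $O(1+L/\log(Ln/f))^*$ & $O(1+L/\log(n/f))$\\
\hline
lower bound & $\Omega(1+L/\log(Ln/f))^*$ & $\Omega(1+L/\log(n/f))^*$\\
\hline
fixed $n$, real values & $\big((1+o(1))L/\log L\big)^*$ & $\Theta(L)^*$\\
\hline
\end{tabular}
\caption{Decision times of unrestricted algorithms, for $L=\log(\Delta/\eps)\ge2$
and $1\le f<n/2$. Byzantine bounds are for real values and $f<n/3$. A star marks
an entry that rests on a new bound.}
\label{tab:sum}
\end{table}

Table~\ref{tab:sum} collects the bounds. They all reflect one asymmetry. Waiting
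for a slow agent that is still running takes at most one unit of time, no matter
how many rounds the others complete meanwhile. Waiting for a crashed agent does
take time, but an agent crashes only once. An algorithm can therefore afford to
wait for many rounds, and can use their number as a fine scale on which the agents
nearly agree. A faulty agent that is late again and again defeats this strategy.
Our improvements are asymptotic, and we have not optimized the lower-order terms.

\medskip\noindent
{\bf Related work.}
The closest algorithmic precedent is due to Attiya, Lynch, and
Shavit~\cite{ALS94}. They solve wait-free approximate consensus in shared memory
in time $O(\log n)$, independently of $\eps$, in executions \emph{without
failures}. Their two-process algorithm turns the number of steps spent waiting into
a weight, an idea that we reuse. Our bounds concern all executions, and they show
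that with even one crash the time must depend on~$\eps$. Counting round trips in
place of a clock is also the basis of the Theta-Model~\cite{WS09}, and our weights
resemble a fractional version of an eventual leader oracle~\cite{CHT96}. We assume
neither bounded delay ratios nor an oracle.

The logarithmic lower bounds of Herlihy~\cite{Her91}, Biran et al.~\cite{BMZ95},
Hoest and Shavit~\cite{HS06}, and Fekete~\cite{Fek94} count steps or rounds. Our
algorithms do not contradict them: they may use many rounds, but only when rounds
pass quickly. Attiya, Flam, and Welch~\cite{AFW25} recently showed that rounds and
time also diverge for Byzantine failures with $3f<n\le5f$, where algorithms in
canonical round form need unboundedly many rounds.

In synchronous systems, Fekete~\cite{Fek90} showed that $r\le f$ rounds leave an
error of $\Delta\,(\Omega(f/(nr)))^r$. Our bound for crashes has a similar shape,
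but it persists for $f=1$, where synchronous systems reach exact consensus in two
rounds.

Our lower bounds use the valencies of F\"ugger, Nowak, and Schwarz~\cite{FNS17}
and layers in the style of Santoro and Widmayer~\cite{SW89} and of Moses and
Rajsbaum~\cite{MR02}. What we add is a family of schedules that consume time
although every late message is delivered. Attiya and Censor-Hillel~\cite{AC10}
used layers to bound the termination probability of randomized consensus in terms
of steps. Rounding an approximate agreement with one common random number is an
idea of Fitzi, Liu-Zhang, and Loss~\cite{FLL21}.

\section{Asynchronous System Model}\label{sec:model}

The agents $[n]=\{1,\dots,n\}$ are deterministic and fully connected. Each takes
an initial step at time~$0$, and one step for every message it receives. In a step
it changes its state and sends finitely many messages, possibly also to itself. An
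\emph{execution} is a sequence of steps labeled with nondecreasing real times,
with finitely many steps in each bounded interval. Agents have no access to these
times.

At most $f$ agents are \emph{faulty}, where $1\le f<n/2$. The others are
\emph{correct}. We consider three kinds of failure.
\begin{itemize}
\item \emph{Crashes.} A faulty agent has a crash time after which it takes no
steps. It may crash at time~$0$ before its initial step. A message sent at time
$t$ is received by time $t+1$, unless its sender or its recipient has crashed by
time $t+1$. In that case it may also be late or lost.
\item \emph{Timing failures.} Faulty agents follow the algorithm and may crash.
Messages between correct agents are received within one time unit. All other
messages may be late or lost.
\item \emph{Byzantine failures.} Here $f<n/3$. Faulty agents send arbitrary
messages at arbitrary times, and recipients know the sender of each message.
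Messages between correct agents are received within one time unit.
\end{itemize}
Delays have no positive lower bound, so the upper bound only fixes the unit of
time: every finite sequence of steps can take place before time~$1$.

The crash model of~\cite{FNS17} is stricter than ours. There, only the last
broadcast of an agent can be incomplete, and every delivered message has delay at
most~$1$. Our lower bound for crashes only uses executions of this stricter kind,
so our results hold in both models. If one instead measures only the delays between
agents that \emph{never} crash, then the bounds for timing failures apply, since a
slow agent may crash after everybody else has decided.

\subsection{Approximate Consensus}

Agent $i$ has an initial value $y^i\in\IR^d$, where $\IR^d$ carries an arbitrary
norm. The agents know $n$, $f$, $\eps$, and a bound $\Delta$ on the diameter of
the initial values. We assume $L=\log(\Delta/\eps)\ge2$. An algorithm \emph{solves
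approximate consensus} if every execution satisfies the following conditions.
\begin{itemize}
\item \emph{Termination.} Every correct agent decides on a value, exactly once.
\item \emph{$\eps$-Agreement.} Any two decisions have distance at most $\eps$.
\item \emph{Validity.} Every decision is in the convex hull of the initial values.
\end{itemize}
With Byzantine failures, only initial values and decisions of correct agents count.
The \emph{decision time} of an algorithm is the supremum of the times at which
correct agents decide, over all executions. The \emph{optimal decision time} is its
infimum over all algorithms.

Every algorithm has decision time at least~$1$. Otherwise, as all delays may equal
$1$, agents would have to decide in their initial step. By Validity, each would
decide on its own value, which violates $\eps$-Agreement.

\subsection{Flooding and Exchanges}\label{sec:flood}

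We describe our algorithms, which are for crashes or timing failures, in terms of
\emph{items}. Every agent stores the set of items it \emph{knows}. It \emph{posts}
an item by adding it to this set, tagged with its identifier. In each step, an
agent first adds all received items to its set and then runs its code until the
code blocks. If it has posted anything, it finally broadcasts its whole set. This
has the following consequence.
\begin{itemize}
\item[(F)] An agent that knows an item posted by another agent knows everything
that the poster knew at the end of the posting step.
\end{itemize}

We use the three-stage common-core procedure attributed to Gafni in~\cite{AW04}.
In \emph{exchange} $r$, an agent does the following for $h=1,2,3$: it posts an item
$(r,h)$ and waits until it knows the items $(r,h)$ of $n-f$ agents. Its item
$(r,1)$ carries some data, called its \emph{contribution}. When agent $i$
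completes the exchange, $Q_i(r)$ denotes the set of agents whose contribution to
exchange $r$ it knows. Agents run the exchanges $1,2,\dots$ without pause, starting
at time~$0$.

\begin{lemma}\label{lem:exchange}
The following hold with crashes and with timing failures.
\begin{enumerate}
\item[(i)] For each $r$, some set of $n-f$ agents is contained in all sets $Q_i(r)$.
\item[(ii)] All correct agents complete exchange $k$ by time $3k$. If some agent
completes exchange $r$ by time $t$, then all correct agents complete exchange $r+k$
by time $t+2+3k$, for every $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $U$ be the set of agents that post $(r,3)$. When doing so, each of them
lacks the item $(r,2)$ of at most $f$ agents. Since $|U|\le n$, there is an agent
$j$ whose item $(r,2)$ is lacking for at most $f$ members of~$U$. An agent that
completes the exchange knows $n-f>f$ items $(r,3)$. By (F), it knows the item
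$(r,2)$ of $j$, and hence the $n-f$ contributions that $j$ knew when posting it.

(ii) Once all correct agents have entered a stage, they all leave it within one
time unit. If an agent completes exchange $r$ by time $t$, then some correct agent
has posted $(r,3)$ by then. By (F), all correct agents post $(r,3)$ by time $t+1$,
and so complete the exchange by time $t+2$.
\end{proof}

For a probability vector $a$ on $[n]$ and $S\subseteq[n]$, write
$a(S)=\sum_{j\in S}a(j)$. Let $\tv(a,b)=\max_S|a(S)-b(S)|$ be the total variation
distance, and let $u_Q$ be the uniform distribution on~$Q$. By
Lemma~\ref{lem:exchange}(i),
\begin{equation}\label{eq:core}
\tv\big(u_{Q_i(r)},u_{Q_j(r)}\big)\le f/n<1/2\enspace.
\end{equation}
Canceling the common part of $a$ and $b$ shows that, in any norm,
\begin{equation}\label{eq:tv}
\Big\lVert\sum_j a(j)x_j-\sum_j b(j)x_j\Big\rVert\le\tv(a,b)\cdot
\diam\{x_j\mid a(j)+b(j)>0\}\enspace.
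\end{equation}
This gives the classical upper bound, in the form in which we need it.

\begin{lemma}\label{lem:plain}
With crashes or timing failures, approximate consensus in $\IR^d$ is solvable with
decision time $3\lceil L/\log(n/f)\rceil$.
\end{lemma}
\begin{proof}
In each exchange, agents contribute their current value and replace it by the mean
of the contributions they obtain. By \eqref{eq:core} and~\eqref{eq:tv}, each
exchange multiplies the diameter by at most $f/n$.
\end{proof}

\section{Valency and Decision Time}\label{sec:valency}

This section contains the part of the lower bound argument that is common to all
failure models. We fix an algorithm with decision time at most $T$, where $T\ge1$
is an integer. By restricting the initial values to a line, we may assume $d=1$.
Partition the agents into $m=\lceil n/f\rceil\ge3$ nonempty \emph{groups}
$1,\dots,m$ of size at most~$f$.

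We build executions from \emph{layers}. Layer $0$ consists of the initial steps.
Every later layer has a type $(j,k)$ with $1\le j\le m$ and $0\le k\le m$. In it,
each agent receives all pending messages that were sent to it in earlier layers,
with one exception: messages from group $j$ to the groups in
$\{1,\dots,k\}\setminus\{j\}$ stay pending. Messages are received in the order of
their senders' identifiers, and for each sender in the order of sending. Thus a
layer of type $(j,0)$ withholds nothing, and in a layer of type $(j,m)$ nobody
outside group $j$ hears from it.

For $1\le a\le T$, the \emph{block} $(j,a,k)$ consists of $a-1$ layers of type
$(j,m)$ followed by one layer of type $(j,k)$. Group $j$ \emph{owns} the block and
its layers. The block is \emph{long} if $a\ge2$. A \emph{schedule} is a finite or
infinite sequence of blocks in which consecutive blocks have different owners.
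Together with the initial values, a schedule determines all steps. It does not
determine their times, and we will time the same schedule in several ways.

All steps of a layer get the same time. The \emph{gap} of a layer is the time since
the preceding layer, and will always lie in $(0,1]$. A withheld message is received
at the latest in the first layer of the next block. Hence all messages sent by
group $j$ have delay at most~$1$ if every block owned by $j$ satisfies:
\begin{itemize}
\item[($*$)] The gaps of its layers and the gap of the next layer sum to at most~$1$.
\end{itemize}
In the \emph{standard timing}, the gaps of each block sum to $1/2$. Then ($*$) holds
for all blocks, so every infinite schedule gives an execution without failures.

\begin{lemma}\label{lem:decided}
Let $\pi$ be a finite schedule.
\begin{enumerate}
\item[(i)] If the last block of $\pi$ is $(k,T,m)$, then all agents outside group
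$k$ have decided by the end of~$\pi$.
\item[(ii)] If $\pi$ has at least $2T$ blocks, or more than $T$ long blocks, then
all agents have decided by the end of~$\pi$.
\item[(iii)] Suppose that the algorithm has decision time at most $T$ with timing
or Byzantine failures. If group $j$ owns at least $2T$ layers of $\pi$, then all
agents outside group $j$ have decided by the end of~$\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Agents cannot read the time. In each case it thus suffices to give one execution in
which the agents in question are correct, take the same steps as in $\pi$, and
finish $\pi$ at time $T$ or later.

(i) Write $\pi=\pi'(k,T,m)$. If $\pi'$ is empty, let group $k$ crash before its
initial steps and use gaps~$1$. Otherwise, give $\pi'$ the standard timing and let
group $k$ crash just before the last layer of~$\pi'$. Group $k$ does not own this
layer, so everything that it sent before crashing reaches all other groups.
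Continue with layers that withhold nothing, the first with gap $1/2$ and the others
with gap~$1$. All delays are at most~$1$. For $T$ layers after $\pi'$, the agents
outside group $k$ take the same steps as in~$\pi$. The last of these layers has
time at least $1/2+1/2+(T-1)=T$.

(ii) For the first claim, use the standard timing. For the second, let
$\gamma=1/(2T+2)$. Give the first layer of every block gap $\gamma$, and let the
remaining gaps of each long block sum to $1-2\gamma$. Then ($*$) holds, and $T+1$
long blocks take time $(T+1)(1-\gamma)>T$. After $\pi$, continue with long blocks.

(iii) Declare group $j$ faulty. Give each layer that it owns gap $1/2$, and let the
gaps of every other block sum to $1/2$. Then ($*$) holds for all blocks not owned
by $j$, so only messages of faulty agents are late. Byzantine agents can imitate
this by postponing the sending of their messages. The layers owned by $j$ take time
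at least~$T$.
\end{proof}

Fix the initial values. Following~\cite{FNS17}, we define the \emph{valency}
$Y(\pi)$ of a finite schedule $\pi$ as the set of all decisions taken in infinite
schedules that extend~$\pi$. We write $\delta(\pi)=\diam Y(\pi)$, and $\emptyset$
for the empty schedule. We will use that the diameter of a union of finitely many
sets is at most the sum of their diameters if their intersection graph is connected.

\begin{lemma}\label{lem:initial}
There are initial values in $\{0,\Delta\}$ for which $\delta(\emptyset)\ge\Delta/m$.
\end{lemma}
\begin{proof}
For $0\le g\le m$, let $Y_g$ be the valency of $\emptyset$ when groups $1,\dots,g$
start with $\Delta$ and the others with~$0$. Validity gives $Y_0=\{0\}$ and
$Y_m=\{\Delta\}$. During the schedule $(g,T,m)$, agents outside group $g$ do not
hear from it, and they decide by Lemma~\ref{lem:decided}(i). Hence
$Y_{g-1}\cap Y_g\ne\emptyset$, and $\Delta\le\sum_{g=1}^{m}\diam Y_g$.
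\end{proof}

\begin{lemma}\label{lem:branch}
Every finite schedule $\pi$ satisfies $\delta(\pi)\le\sum_B\delta(\pi B)$, where
$B$ ranges over the blocks that may follow~$\pi$.
\end{lemma}
\begin{proof}
We have $Y(\pi)=\bigcup_B Y(\pi B)$. Call two blocks $B,B'$ \emph{linked} if
$Y(\pi B)$ and $Y(\pi B')$ intersect. It suffices to show that the links connect all
blocks that may follow~$\pi$.

First, $(j,a,k-1)$ and $(j,a,k)$ are linked for $1\le k\le m$. If $k=j$, they
deliver the same messages. Otherwise they differ only in what group $k$ receives in
the last layer. Append the block $(k,T,m)$ to both. Agents outside group $k$ then
take the same steps in both schedules, and they decide by
Lemma~\ref{lem:decided}(i).

Second, $(j,a,m)$ and $(j,a+1,0)$ are linked for $a<T$. Indeed, for any $h\ne j$,
the schedules $\pi(j,a,m)(h,1,0)$ and $\pi(j,a+1,0)$ produce the same steps. Since
$m\ge3$, they have a common continuation, which starts with an owner other than $j$
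and~$h$.

Third, $(j,1,0)$ and $(j',1,0)$ are linked. They too produce the same steps and have
a common continuation.

The first two kinds of link connect all blocks with the same owner, and the third
connects different owners.
\end{proof}

Lower bounds now reduce to counting the schedules in which nobody is forced to have
decided.

\begin{lemma}\label{lem:count}
Let $\mathcal O$ be a finite set of finite schedules with $\emptyset\in\mathcal O$.
Suppose that, for every finite schedule $\pi\notin\mathcal O$, some agent has
decided by the end of~$\pi$. Then $\Delta/\eps\le m^{5T}\,|\mathcal O|$.
\end{lemma}
\begin{proof}
If $\pi\notin\mathcal O$, then all values in $Y(\pi)$ are within $\eps$ of a
decision already taken in $\pi$, so $\delta(\pi)\le2\eps$. Choose the initial values
by Lemma~\ref{lem:initial}. Starting from $\emptyset$, apply Lemma~\ref{lem:branch}
repeatedly, and stop at schedules outside~$\mathcal O$. There are $m(m+1)T$ blocks,
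so we obtain
\[
\Delta/m\le\delta(\emptyset)\le2\eps\cdot m(m+1)T\cdot|\mathcal O|\enspace.
\]
It remains to note that $2m^2(m+1)\le m^4\le m^{4T}$ and $T\le m^T$.
\end{proof}

\section{Tight Bound for Timing and Byzantine Failures}\label{sec:byz}

In this section we show that, when faulty agents can be late, no algorithm beats
the classical ones by more than a constant factor. For the Byzantine upper bound we
rely on two published algorithms for real values. For $n>5f$, the asynchronous
algorithm of Dolev et al.~\cite{DLPSW86} divides the diameter of the correct agents'
values by $\lceil(n-3f)/(2f)\rceil$ in each round, and $k$ rounds take time at
most~$k$. For $n>3f$, the algorithm of Abraham et al.~\cite{AAD04} halves this
diameter in each iteration, and $k$ iterations take time $O(k)$.

\begin{theorem}\label{thm:byz}
Let $L\ge2$. With $1\le f<n/2$ timing failures and any $d$, and with $1\le f<n/3$
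Byzantine failures and $d=1$, the optimal decision time is
$\Theta(1+L/\log(n/f))$. More precisely, every algorithm with decision time at most
an integer $T$ satisfies
\[
\Delta/\eps\le\lceil n/f\rceil^{15T}\enspace.
\]
\end{theorem}
\begin{proof}
Let $\mathcal O$ consist of the schedules with fewer than $2T$ blocks in which each
group owns fewer than $2T$ layers. By Lemma~\ref{lem:decided}(ii) and~(iii), we may
apply Lemma~\ref{lem:count}. A schedule in $\mathcal O$ has fewer than $2mT$ layers.
It is determined by the set of layers at which its blocks end, and by the
parameters $j$ and $k$ of each block. Hence
\[
|\mathcal O|\le\big(m(m+1)\big)^{2T}\sum_{b=0}^{2T}\binom{2mT}{b}
\le\big(e\,m^2(m+1)\big)^{2T}\le m^{10T}\enspace,
\]
which gives the inequality. Since $m\le(n/f)^2$, it implies $L\le30\,T\log(n/f)$.
Decision times are at least $1$, so rounding them up to an integer costs at most a
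factor~$2$. This proves the lower bound.

For timing failures, the upper bound is Lemma~\ref{lem:plain}. For Byzantine
failures, use~\cite{AAD04} if $n\le5f$. If $n>5f$, use~\cite{DLPSW86}, whose factor
per round is at least $\max\{2,n/(5f)\}$.
\end{proof}

\section{Tight Bound for Crashes: Averaging with Drifting Weights}\label{sec:crash}

Without part~(iii) of Lemma~\ref{lem:decided}, more schedules have to be counted,
and the lower bound becomes weaker.

\begin{theorem}\label{thm:lower}
Every algorithm that tolerates $1\le f<n/2$ crashes and has decision time at most
an integer $T$ satisfies
\[
\Delta/\eps\le\big(\lceil n/f\rceil^{11}\,T\big)^{T}\enspace.
\]
\end{theorem}
\begin{proof}
Let $\mathcal O$ consist of the schedules with fewer than $2T$ blocks, at most $T$ of
which are long. To specify such a schedule, give for each block its parameters $j$
and $k$ and say whether it is long. Then give the lengths of the long blocks. Thus
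\[
|\mathcal O|\le T^T\sum_{b<2T}\big(2m(m+1)\big)^b\le T^T\,m^{6T}\enspace.
\]
Lemmas~\ref{lem:decided}(ii) and~\ref{lem:count} give the claim.
\end{proof}

The additional factor $T^T$ is not an artifact of the proof.
Algorithm~\ref{algo:drift} shrinks the diameter by a factor proportional to $K$
every two time units, for a parameter $K$ of our choice, after a total
delay of $O(K^2)$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\item[] \textbf{Task W (weights):}
\STATE $w\gets u_{[n]}$
\FOR{$r=1,2,\dots$}
  \STATE run exchange $r$ with contribution $w$; let $Q=Q_i(r)$, and let $w_j$ be
         the contribution of $j\in Q$
  \STATE $w\gets(1-\eta)\,\frac1{|Q|}\sum_{j\in Q}w_j+\eta\,u_Q$
\ENDFOR
\item[] \textbf{Task V (values):}
\STATE $x\gets y^i$; post $\val(0)$ with content $x$
\FOR{$p=0,\dots,P-1$}
  \STATE wait until $w(M_p)\le\eta$ or some item $\rdy(p)$ is known\label{line:test}
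  \STATE post $\rdy(p)$; wait until the items $\rdy(p)$ of $n-f$ agents are known
  \IF{some item $\val(p+1)$ is known}
    \STATE $x\gets$ its content \quad (\emph{copy})
  \ELSE
    \STATE $x\gets\sum_{j\notin M_p}w(j)\,x_j\,\big/\,(1-w(M_p))$, where $x_j$ is the
           content of $j$'s item $\val(p)$ \quad (\emph{compute})
  \ENDIF
  \STATE post $\val(p+1)$ with content $x$
\ENDFOR
\STATE decide $x$
\end{algorithmic}
\caption{Drifting weights, code of agent $i$, with $\eta=1/K$. The set $M_p$
consists of the agents whose item $\val(p)$ is currently unknown to~$i$. In every
step, Task~W runs until it blocks, and then Task~V does.}
\label{algo:drift}
\end{algorithm}

Task~W maintains a probability vector on the agents. This vector is nearly the same
everywhere, and it moves by only $O(\eta)$ per exchange, away from agents that stay
silent. In phase $p$ of Task~V, an agent waits until the values it knows carry
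nearly all the weight, and then takes their weighted mean. The $\rdy$ items ensure
that all agents do so at almost the same exchange, and hence with almost the same
weights.

\begin{theorem}\label{thm:drift}
Let $K\ge11$ and $P\ge1$ be integers. With $f<n/2$ crashes and for any norm on
$\IR^d$, Algorithm~\ref{algo:drift} satisfies Validity, its decisions are at most
$(10/K)^P\Delta$ apart, and its decision time is at most $2P+K(3K+5)$.
\end{theorem}

Before proving it, we derive our main result.

\begin{theorem}\label{thm:crash}
Let $L\ge2$. With $1\le f<n/2$ crashes and for any norm on $\IR^d$, the optimal
decision time is $\Theta(1+L/\log(Ln/f))$. It is at most $(4+o(1))L/\log L$ as
$L\to\infty$, uniformly in $n$, $f$, and~$d$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:drift} with $K=20+\lceil\sqrt L/\log L\rceil$ and
$P=\lceil L/\log(K/10)\rceil$. The decision time is $O(L/\log L)$ for all $L\ge2$,
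and it is $(4+o(1))L/\log L$ as $L\to\infty$. Use this algorithm if $L\ge n/f$, and
that of Lemma~\ref{lem:plain} otherwise. Since
$\max\{\log L,\log(n/f)\}\ge\frac12\log(Ln/f)$, the upper bound follows.

For the lower bound, let $T$ be the decision time of an algorithm, rounded up.
Either $T\ge L$, or Theorem~\ref{thm:lower} gives
$L\le T\log(m^{11}L)\le22\,T\log(Ln/f)$.
\end{proof}

\subsection{Weights and Phases}

Fix an execution. The \emph{index} of an agent is the number of exchanges it has
completed. Let $w_i(r)$ be the vector $w$ of agent $i$ at index~$r$.

\begin{lemma}\label{lem:weights}
Whenever the vectors are defined, the following hold.
\begin{enumerate}
\item[(i)] $\tv(w_i(r),w_j(r))\le\eta$ and $\tv(w_i(r+1),w_j(r))\le2\eta$.
\item[(ii)] If agent $\ell$ contributes to no exchange after exchange $e$, then
$w_i(r)(\ell)\le\frac2n(1-\eta)^{\max\{0,r-e\}}$.
\end{enumerate}
\end{lemma}
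\begin{proof}
(i) Let $D_r$ be the largest distance between vectors of index $r$, so that $D_0=0$.
By \eqref{eq:core} and~\eqref{eq:tv}, we have
$D_{r+1}\le(1-\eta)D_r/2+\eta/2$, and thus $D_r\le\eta$. By convexity,
$\tv(w_i(r+1),w_j(r))\le(1-\eta)D_r+\eta\le2\eta$.

(ii) Every vector $u_Q$ that occurs has entries at most $1/(n-f)<2/n$, so the same
bound holds for all weights. After exchange $e$, agent $\ell$ belongs to no set $Q$.
Each further exchange therefore multiplies its largest weight by at most $1-\eta$.
\end{proof}

We record two consequences of (F). The first holds because Task~W runs before
Task~V. The second holds because the poster of $\rdy(p)$ knew $n-f$ items
$\rdy(p')$ for every $p'<p$.
\begin{itemize}
\item[(A)] If an agent running Task~V knows an item whose poster had index $r$ at
the end of the posting step, then its own index is at least~$r$.
\item[(B)] An agent that knows an item $\rdy(p)$ has posted its own by the end of
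the step. If it knows $n-f$ of them, it has also posted $\val(p+1)$ by then.
\end{itemize}
Let $r_0=0$. For $p\ge1$, let $r_p$ be the smallest index at which an agent computes,
rather than copies, the content of its item $\val(p)$.

\begin{lemma}\label{lem:sync}
An agent that ends a step with index at least $r_p+2$ has posted $\val(p)$. For
$p\ge1$, every agent that computes its item $\val(p)$ does so at index $r_p$ or
$r_p+1$.
\end{lemma}
\begin{proof}
The case $p=0$ is clear. Let $p\ge1$ and $r=r_p$. Consider an agent that computes
$\val(p)$ at index $r$, and let $Z$ be a set of $n-f$ agents whose items
$\rdy(p-1)$ it knows. By (A), each member of $Z$ ended the step in which it posted
this item with index at most~$r$. It can therefore post $(r+2,1)$ only in a later
step.

An agent that posts $(r+2,2)$ knows $n-f$ items $(r+2,1)$, one of which comes from a
member of~$Z$. By (F) and~(B), it has posted $\rdy(p-1)$ by the end of that step. An
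agent that posts $(r+2,3)$ knows $n-f$ items $(r+2,2)$. By the end of that step, it
thus knows $n-f$ items $\rdy(p-1)$ and has posted $\val(p)$. This proves the first
claim.

An agent of index at least $r+2$ knows the item $(r+2,3)$ of another agent, as
$n-f\ge2$. By (F), it knows that agent's item $\val(p)$ before it runs Task~V. So it
does not compute $\val(p)$ at such an index.
\end{proof}

Many exchanges may pass between the test in line~\ref{line:test} and the computation
of the next value. The next lemma shows that the missing weight stays small
meanwhile. In particular, the algorithm never divides by zero.

\begin{lemma}\label{lem:missing}
When an agent computes its item $\val(p+1)$, it has $w(M_p)\le4\eta$.
\end{lemma}
\begin{proof}
Let $i$ be the agent, $r$ its index, and $M$ its set $M_p$ at that moment. Among the
items $\rdy(p)$ known to $i$, take the one posted first, say by agent $k$ at
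index~$s$. By (F), agent $k$ knew no other item $\rdy(p)$ then, so it passed the
weight test in line~\ref{line:test}. Agent $i$ knows all items that $k$ knew, whence
$w_k(s)(M)\le\eta$. By (A), we have $s\le r$. Moreover $s\ge r_p$: if $p\ge1$, then
following copies back to their origin shows that $k$ knew a computed item $\val(p)$,
and (A) applies again.

Define $J_r=\{i\}$ and $J_{q-1}=\bigcup_{j\in J_q}Q_j(q)$ for $q=r,\dots,1$. By (F)
and downward induction, $i$ knows the item $(q,1)$ of every member of $J_{q-1}$. Put
\[
\mu_q=\max_{j\in J_q}w_j(q)(M)\enspace.
\]
Lemma~\ref{lem:weights}(i) gives $\mu_s\le2\eta$, and the update rule gives
$\mu_q\le(1-\eta)\mu_{q-1}+\eta$.

If $q\ge r_p+3$, then by Lemma~\ref{lem:sync} each member of $J_{q-1}$ had posted
$\val(p)$ by the end of the step in which it posted $(q,1)$. Hence
$J_{q-1}\cap M=\emptyset$, and $\mu_q\le(1-\eta)\mu_{q-1}$. Since $s\ge r_p$, this
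covers all but at most two values of $q$ in $\{s+1,\dots,r\}$. Thus
$\mu_r\le4\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

Let $X_p$ be the set of contents of all items $\val(p)$ in the execution. Each
element of $X_{p+1}$ was computed by some agent as a convex combination of elements
of~$X_p$. This gives Validity.

The coefficients of such a combination are the agent's weights, conditioned on the
complement of $M_p$. By Lemma~\ref{lem:missing}, conditioning moves the weight vector
by at most $4\eta$ in total variation. By Lemmas~\ref{lem:sync}
and~\ref{lem:weights}(i), any two computing agents use weight vectors at distance at
most $2\eta$. Their coefficient vectors are thus at distance at most $10\eta$,
and~\eqref{eq:tv} yields
\[
\diam X_{p+1}\le\frac{10}{K}\,\diam X_p\enspace.
\]

It remains to bound the time. Suppose that agent $\ell$ crashes at time $c_\ell$,
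with final index $e-1$. It contributes to no exchange after exchange~$e$. By
Lemma~\ref{lem:exchange}(ii), all correct agents have index at least $e+k$ by time
$c_\ell+5+3k$. Define
\[
g(t)=\begin{cases}
0 & \text{if } t<0\\
1 & \text{if } 0\le t<5\\
(1-\eta)^{\lfloor(t-5)/3\rfloor} & \text{if } t\ge5
\end{cases}
\qquad\text{and}\qquad
H(t)=\frac2n\sum_{\ell\text{ faulty}}g(t-c_\ell)\enspace.
\]
By Lemma~\ref{lem:weights}(ii), at time $t$ each correct agent gives total weight at
most $H(t)$ to the agents that have crashed by then. Call $t$ \emph{bad} if
$H(t)>\eta$, and \emph{good} otherwise. Since $\int g=3K+5$ and $2f<n$, the bad
times have total measure at most
\begin{equation}\label{eq:bad}
\frac1\eta\int_0^\infty H(t)\,dt\le K(3K+5)\enspace.
\end{equation}

Set $a_0=0$. Let $t_p$ be the first good time at or after $a_p+1$, and set
$a_{p+1}=t_p+1$. The time $t_p$ exists because $H$ is a right-continuous step
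function that tends to~$0$. We claim that, by time $a_p$, every agent has posted
$\val(p)$ or has crashed.

This is clear for $p=0$. If it holds for some $p<P$, then at time $t_p$ each correct
agent knows the item $\val(p)$ of every agent that has not crashed by~$t_p$. Its
missing weight is therefore at most $H(t_p)\le\eta$, so it has posted $\rdy(p)$. By
time $t_p+1$, every agent that has not crashed knows $n-f$ such items and, by~(B),
has posted $\val(p+1)$. This proves the claim.

The intervals $[a_p+1,t_p)$ are disjoint and consist of bad times.
By~\eqref{eq:bad}, all correct agents decide by time $a_P\le2P+K(3K+5)$.
\hfill$\square$

\section{Tight Constant for a Fixed Number of Agents}\label{sec:sharp}

We now remove the factor $4$ from Theorem~\ref{thm:crash} when $n$ is fixed and the
values are real.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $1\le f<n/2$. For all integers $K\ge2$ and $P\ge1$, approximate
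consensus with $f$ crashes and $\eps=\Delta/K^P$ is solvable with decision time
$P+3K(f+2)+5$. Consequently, for fixed $n$ and $f$, the optimal decision time is
$(1+o(1))L/\log L$ as $L\to\infty$.
\end{theorem}

We use the standard device of deciding according to a distance in a graph of
compatible views. The point is to choose the views by the \emph{time} at which they
can occur, and to show that the resulting graph has no short paths between the two
extreme decisions. Set
\[
\tau=P+3K(f+2)+2\qquad\text{and}\qquad R=3KP+3\enspace.
\]

\subsection{Records and Arrival Rounds}

Assume for now that the initial values are in $\{0,1\}$. Agents flood items, called
\emph{records}, as in Section~\ref{sec:flood}. The round-$0$ record of an agent holds
its initial value. For $1\le r\le R$, an agent posts its round-$r$ record as soon as
it has posted its own and knows $n-f$ records of round $r-1$. The new record holds
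the number $r$ and the set of all records that the agent knows, of whatever round.

A record \emph{contains} itself and the records in its set. This relation is
transitive and does not depend on the execution. A record of round $r$ contains
$n-f$ records of each round below~$r$. Only finitely many records are possible,
since an execution has at most $n(R+1)$ of them.

\begin{lemma}\label{lem:records}
\begin{enumerate}
\item[(i)] Suppose that a record of round $s$ is posted at time $t$, and let
$j\ge0$. By time $t+2+j$, every agent has crashed or has posted all its records of
rounds up to $\min\{s+j,R\}$.
\item[(ii)] Every record $v$ of round at least $s+2$ contains a record of round $s$
that is contained in all round-$(s+2)$ records contained in~$v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $s\ge1$, some correct agent has posted its record of round $s-1$ by time~$t$.
By (F), all agents that have not crashed by time $t+1$ have then done the same. From
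there on, each round takes at most one time unit. The case $s=0$ is immediate.

(ii) Each of the at most $n$ records of round $s+1$ in $v$ lacks the round-$s$
record of at most $f$ agents. So some agent's round-$s$ record is lacking in at most
$f$ of them. Every round-$(s+2)$ record in $v$ contains more than $f$ of them.
\end{proof}

Call a record \emph{final} if it has round $R$, or if in \emph{some} execution it is
posted at time $\tau$ or later. Agents will decide when they first post a final
record. By Lemma~\ref{lem:records}(i), consecutive records of a correct agent are at
most $3$ time units apart. All correct agents therefore decide by time $\tau+3$, as
required.

Let $\Gamma$ be the graph on the final records in which two records are adjacent if
they are both posted in some execution. For records $v$ and $e$, the \emph{arrival
round} $\alpha_v(e)$ is the smallest $s$, not exceeding the round of $v$, such that
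all round-$s$ records contained in $v$ contain~$e$. If there is none, then
$\alpha_v(e)=\infty$. Note that $\alpha_v(e)<\infty$ implies that $v$ contains~$e$.

\begin{lemma}\label{lem:lipschitz}
If $v$ and $v'$ are adjacent and both have round at least $U$, then
$\min\{\alpha_v(e),U\}$ and $\min\{\alpha_{v'}(e),U\}$ differ by at most~$1$.
\end{lemma}
\begin{proof}
Suppose that $\alpha_v(e)=s<U$. Then $v$ contains $n-f$ records of round $s$, all
containing~$e$. In an execution in which $v$ and $v'$ are posted, every record of
round $s+1$ contains one of them, because $2(n-f)>n$. Hence
$\alpha_{v'}(e)\le s+1$. The claim follows by symmetry.
\end{proof}

A \emph{trail} is a sequence of records $e_0,\dots,e_p$ such that $e_0$ has
round~$0$ and, for each $q<p$, the record $e_{q+1}$ does not contain $e_q$ and its
round exceeds that of $e_q$ by at most $3K-1$. A trail can advance through many
rounds, but it cannot take much time.

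\begin{lemma}\label{lem:trail}
If all records of a trail $e_0,\dots,e_p$ are posted in an execution, then $e_p$ is
posted by time $p+3Kf$.
\end{lemma}
\begin{proof}
Let $e_q$ be posted at time $t_q$. Call $q$ \emph{critical} if the poster of $e_q$
has crashed by time $t_q+1$. Let $c_q\le f$ be the number of distinct agents that
post a record $e_{q'}$ with $q'<q$ critical. We show $t_q\le q+3Kc_q$ by induction,
starting from $t_0=0$.

If $q$ is not critical, then every agent has crashed or knows $e_q$ by time $t_q+1$.
As $e_{q+1}$ does not contain $e_q$, we get $t_{q+1}\le t_q+1$.

If $q$ is critical, let $q'\le q$ be the first critical index with the same poster.
This agent crashes by time $t_{q'}+1$, so $t_q\le t_{q'}+(q-q')$. Also
$c_{q+1}\ge c_{q'}+1$. Lemma~\ref{lem:records}(i) now gives
\[
t_{q+1}\le t_q+3K+1\le q+3Kc_{q'}+3K+1\le q+1+3Kc_{q+1}\enspace.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

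A path in $\Gamma$ \emph{crosses} a record $e$ of round $s$ if one endpoint $v$ has
$\alpha_v(e)\le s+2$ and the other endpoint does not contain~$e$.

\begin{lemma}\label{lem:long}
Let $e_0,\dots,e_p$ be a trail with $p\le P$. If a path in $\Gamma$ crosses $e_p$,
and all its vertices contain $e_0,\dots,e_{p-1}$, then it has at least $K^{P-p}$
edges.
\end{lemma}
\begin{proof}
We use downward induction on~$p$. The endpoints are distinct, which settles $p=P$.
Let $p<P$, let $s$ be the round of $e_p$, and put $U=s+3K+3$. Since $s\le3Kp$, we
have $U\le R$.

We first show that every vertex $v$ of the path has round at least~$U$. If its round
is not $R$, take an execution in which $v$ is posted at time $\tau$ or later. It
suffices to show that all records of rounds below $U$ in this execution are posted
before~$\tau$. For $p=0$, they are posted by time $3K+4<\tau$, by
Lemma~\ref{lem:records}(i). For $p\ge1$, the records $e_0,\dots,e_{p-1}$ are posted
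in this execution because $v$ contains them. By Lemma~\ref{lem:trail}, $e_{p-1}$ is
posted by time $P-2+3Kf$, and its round is at least $(U-1)-(6K+1)$. By
Lemma~\ref{lem:records}(i), all records of rounds below $U$ are posted by time
$P-2+3Kf+6K+3<\tau$.

By Lemma~\ref{lem:lipschitz}, the quantity $\min\{\alpha_v(e_p),U\}$ thus moves along
the path from at most $s+2$ to $U$, in steps of at most~$1$. For $0\le k\le K$, put
$s_k=s+2+3k<U$, and let $v_k$ be the first vertex with $\alpha_{v_k}(e_p)=s_k$. The
vertices $v_0,\dots,v_K$ appear in this order, and all vertices up to $v_K$
contain~$e_p$.

Fix $k<K$. As $\alpha_{v_{k+1}}(e_p)=s_k+3$, the record $v_{k+1}$ contains a record
$x$ of round $s_k+2$ that does not contain~$e_p$. Apply Lemma~\ref{lem:records}(ii)
to $v_{k+1}$. We obtain a record $e'$ of round $s_k$ that is contained in $x$ and
satisfies $\alpha_{v_{k+1}}(e')\le s_k+2$. Then $e'$ does not contain $e_p$, and
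$s_k\le s+3K-1$. So $e_0,\dots,e_p,e'$ is a trail. On the other hand, all
round-$s_k$ records in $v_k$ contain $e_p$, so $v_k$ does not contain~$e'$.

The subpath between $v_k$ and $v_{k+1}$ therefore crosses $e'$. By the induction
hypothesis, it has at least $K^{P-p-1}$ edges. Summing over $k$ concludes the proof.
\end{proof}

For $b\in\{0,1\}$, let $Z_b$ be the set of final records that contain only initial
values equal to~$b$. Consider a path from some $v\in Z_0$ to~$Z_1$. Final records
have round at least~$2$, so Lemma~\ref{lem:records}(ii) gives a round-$0$ record
$e_0$ with $\alpha_v(e_0)\le2$. This record holds the value $0$, so the path crosses
it. By Lemma~\ref{lem:long}, the sets $Z_0$ and $Z_1$ have distance at least $K^P$
in~$\Gamma$. The function
\[
F(v)=\min\big\{1,\ \dist_\Gamma(v,Z_0)/K^P\big\}
\]
is thus $0$ on $Z_0$ and $1$ on $Z_1$, and it varies by at most $K^{-P}$ within any
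execution. Deciding $F(v)$ solves the binary case.

Now let the initial values be arbitrary reals. For $\theta\in\IR$, let $v^\theta$
arise from $v$ by replacing each initial value by $1$ if it exceeds $\theta$, and by
$0$ otherwise. The pattern of communication does not depend on the initial values.
So whether $v^\theta$ is final does not depend on $\theta$, and we call $v$ final
accordingly. At its first final record $v$, an agent decides
\[
a+\int_a^bF(v^\theta)\,d\theta\enspace,
\]
where $a$ and $b$ are the smallest and the largest initial value contained in~$v$.
This number lies in $[a,b]$. Since $F(v^\theta)=1$ for $\theta<a$ and
$F(v^\theta)=0$ for $\theta\ge b$, it does not change if we replace $[a,b]$ by the
range of all initial values. Any two decisions thus differ by at most
$\Delta/K^P$. This proves the first statement of the theorem.

For fixed $n$ and $f$, choosing $K=\lceil L/\log^2L\rceil$ and
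$P=\lceil L/\log K\rceil$ gives decision time $(1+o(1))L/\log L$. Conversely,
Theorem~\ref{thm:lower} shows that an integer bound $T\le L$ on the decision time
satisfies $T\ge L/(\log L+11\log m)$.
\hfill$\square$

\section{Randomized Consensus}\label{sec:rand}

Suppose that all agents can read a common random variable~$\xi$. An \emph{adversary}
chooses initial values, failures, and delays. It may see all messages, but it does
not see~$\xi$. An algorithm solves \emph{binary consensus with error $\beta$ in time
$T$} if initial values and decisions are in $\{0,1\}$, Validity always holds, all
correct agents always decide by time $T$, and for every adversary all decisions are
equal with probability at least $1-\beta$.

\begin{corollary}\label{cor:rand}
Let $1\le f<n/2$ and $L=\log(1/\beta)\ge2$. The optimal time of binary consensus
with error $\beta$ is $\Theta(1+L/\log(Ln/f))$ with crashes and
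$\Theta(1+L/\log(n/f))$ with timing failures. With crashes and fixed $n$, it is
$(1+o(1))L/\log L$.
\end{corollary}
\begin{proof}
For the upper bounds, let $\xi$ be uniform in $[0,1)$. Run approximate consensus
with $\Delta=1$ and $\eps=\beta$, and decide $1$ if and only if the result
exceeds~$\xi$. The results are independent of $\xi$ and lie in an interval of length
$\beta$. Decisions can differ only if $\xi$ falls into this interval.

For the lower bounds, note that each schedule of Section~\ref{sec:valency} is an
adversary that ignores~$\xi$. Redefine $Y(\pi)$ as the set of \emph{expected}
decisions of agents in infinite schedules extending~$\pi$. Within one schedule,
these differ by at most~$\beta$. Lemma~\ref{lem:decided} holds for each value
of~$\xi$. The agents and schedules used in Lemmas~\ref{lem:initial}
and~\ref{lem:branch} do not depend on $\xi$, and neither do the decided agents that
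Lemma~\ref{lem:decided} supplies to Lemma~\ref{lem:count}. Hence the inequalities of
Theorems~\ref{thm:byz} and~\ref{thm:lower} hold with $\Delta=1$ and $\eps=\beta$. The
argument that the time is at least~$1$ also applies unchanged.
\end{proof}

\section{Conclusions}

We determined the decision time of asynchronous approximate consensus up to absolute
constants, for crashes, for timing failures, and for Byzantine failures with real
values. With crashes, the linear dependence on $\log(\Delta/\eps)$ is a consequence
of operating in rounds, and it can be improved by a factor of order
$\log\log(\Delta/\eps)$. With timing or Byzantine failures, it is inherent in the
problem.

For crashes and real values we also found the leading constant when $n$ is fixed. If
$n$ grows with $L$ while $n/f$ stays bounded, our bounds place this constant between
$1$ and~$4$. We do not know its value in that case, nor whether the constant $1$ can
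be attained with efficient local computation. It would also be interesting to find
the corresponding bound for wait-free shared memory with crashes at arbitrary times.

\end{document}
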